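# Two Environments Identify Nonlinear Dynamical Systems with Hidden Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to identify a dynamical system when the distribution of its control signal changes across environments but the signal itself is never observed. We prove that two environments suffice, in every dimension, for every causal system whose input can be recovered from its output. The system may be nonlinear, time-varying, stochastic and of unbounded memory. White noise and one Gaussian autoregression identify it exactly, under a controllability-type condition that is also necessary. One environment never suffices, and we characterize all experiment designs that do. A second two-environment design handles delayed inversion and has polynomial sample complexity. Finally, we show that the input distributions need not be known. Independence in two environments separates temporally dependent sources from any smooth, causal, invertible mixture with memory.

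**Keywords:** dynamical systems, identifiability, experiment design, interventions, nonlinear Independent Component Analysis

## 1 Introduction

Many dynamical systems are driven by signals that cannot be recorded, such as the wind load on a bridge or the synaptic input to a neural circuit. Often we can still change the statistics of these signals, or observe the system in regimes where they differ. Identification must then rely on output distributions alone.

Independent Component Analysis (ICA) faces the same problem for static mixtures and resolves it with multiple environments (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019). Rajendran et al. (2023) turned this idea into a principle of experiment design. For Gaussian linear time-invariant (LTI) systems with $d$ inputs, they use $d+1$ environments with different input variances and recover the system up to permutation and scaling. They name linearity, time invariance and constraints on the control signal as limitations. For general nonlinear autoregressions of finite order, the guarantee of Morioka et al. (2021) uses at least $2d+1$ regimes.

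These counts have a common explanation. With $k$ environments there are $k-1$ likelihood ratios per time step, and it seems that $d$ of them are needed to locate a point in $\mathbb R^d$. We show that this reasoning fails once the intervention changes the *temporal dependence* of the input. The forecasts of a likelihood ratio are also determined by the output distributions, and the forecasts of a single ratio can reveal the whole input.

Our contributions are:

- We prove that two Gaussian environments identify every invertible causal system, with no smoothness assumption and no remaining indeterminacy (Theorem 1).
- We give a necessary and sufficient condition for an arbitrary design to identify such systems, and show that two environments is the minimum (Theorem 2).
- We reduce learning to classification followed by regression. The method uses bounded control signals, allows delayed inversion and needs polynomially many samples (Theorem 3).
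- We prove that nonlinear ICA with unbounded memory is identifiable from two environments whose source distributions are unknown (Theorem 4).

## 2 Background

**Causal systems.** Time runs over $t=1,2,\dots$. The input $u_t$ takes values in $\mathbb R^d$ or $[-1,1]^d$, and the output $y_t$ in a standard Borel space.

**Definition 1 (System).** A *system* $K$ is a sequence of Markov kernels $K_t(dy_t\mid u_{1:t},y_{1:t-1})$. Two systems *agree up to time $T$* if they give the same law of $y_{1:T}$ for Lebesgue-almost every $u_{1:T}$. They are *equal* if they agree up to every time.

This covers every state-space model
$$x_t=f_t(x_{t-1},u_t,\varepsilon_t),\qquad y_t=o_t(x_t,\varepsilon_t)$$
whose initial state and noise are independent of the input. The state space is arbitrary, and the maps need only be measurable.

**Definition 2 (Invertibility).** A system is *invertible with delay $r$* if there are measurable maps $G_t$ with $u_t=G_t(y_{1:t+r})$ almost surely, for almost every input. We call $G=(G_t)$ its *decoder*. *Invertible* without qualification means $r=0$.

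The LTI system $x_t=Ax_{t-1}+Bu_t$, $y_t=Cx_t$, $x_0=0$ is invertible when $CB$ has full column rank. It is invertible with finite delay whenever its transfer function has full column rank (Sain and Massey, 1969). The state need not be a function of the current output.

**Identifiability.** Inputs are generated in open loop, and the same system acts in every environment.

**Definition 3 (Design).** A *design* is a finite family $(P_e)_{e\in E}$ of input laws, with $0\in E$, under which every $u_{1:t}$ has a positive density. It *identifies* $K$ if every system with the same output laws as $K$ in all environments equals $K$.

The competing system is unrestricted. In particular, it need not be invertible. We write $\mathbb E_e$ for expectation in environment $e$, and $L_t^e(u)$ for the likelihood ratio of $u_{1:t}$ under $P_e$ against $P_0$. With two environments we write $L_t=L^1_t$ and $L_0=1$.

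Some assumption on the true system is needed. Suppose its only informative output is a bit with $\Pr(y_1=1\mid u_1)=\frac12+\phi(u_1)$. For any finite design, infinitely many small $\phi$ have mean zero in every environment.

## 3 Main Results

### 3.1 Intuition

An invertible system loses no information about the environment. Hence $L_t$ is also the likelihood ratio of the *outputs* $y_{1:t}$, and a classifier can learn the increments $\ell_t=\log(L_t/L_{t-1})$.

Take white noise in environment 0, and let $u_{t+1}$ have conditional mean $m_t=Fu_t+b$ in environment 1. Then
$$\ell_{t+1}=s_{t+1}-\tfrac12|m_t|^2,\qquad s_{t+1}=m_t^\top u_{t+1}. \tag{1}$$
Forecasting $\ell_{t+1}$ in environment 0 gives $-\frac12|m_t|^2$, and the forecast error gives $s_{t+1}$. Forecasting products of these quantities gives
$$\mathbb E_0[s_{t+1}\cdots s_{t+k}\,\ell_{t+k+1}\mid y_{1:t}]=-b^\top F^k(Fu_t+b),\qquad k\ge1. \tag{2}$$
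The left side is determined by the two output laws. For suitable $F$ and $b$, the first $d$ of these equations can be solved for $u_t$.

### 3.2 Setting

Let $\xi_t$ be i.i.d. $\mathcal N(0,I_d)$. Fix an invertible matrix $F\in\mathbb R^{d\times d}$ and a vector $b\in\mathbb R^d$. Our main design is
$$P_0:\ u_t=\xi_t,\qquad\qquad P_1:\ u_t=Fu_{t-1}+b+\xi_t,\quad u_0=0. \tag{3}$$

**Assumption 1 (Excitation).** No proper subspace of $\mathbb R^d$ contains $b$ and is invariant under both $F$ and $F^\top$.

This is a condition on the design and does not involve the unknown system. It holds if $(F,b)$ or $(F^\top,b)$ is controllable. For example, $F$ may be diagonal with distinct nonzero entries and $b$ may be any vector without zero entries. The input channels are then independent in both environments. Both $F$ and $b$ can be arbitrarily small.

### 3.3 Main identifiability result

**Theorem 1 (Two environments suffice).** *Under Assumption 1, the design (3) identifies every invertible system. If Assumption 1 fails, it identifies none. If $(F^\top,b)$ is controllable, the output laws up to time $T+d+1$ determine an invertible system up to time $T$.*

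*Proof sketch.* Feed $u$ to a competing system and apply the true decoder to its output. The resulting signal $v$ depends causally on $u$ and has the same law as $u$ in both environments. The equality case of Jensen's inequality shows that $L_t(v)=L_t(u)$, and that such equalities survive forecasting. Gaussian moment identities then show that the directions in which $u$ and $v$ agree form a subspace that contains $b$ and is invariant under $F$ and $F^\top$. The proof is in Appendix B.1.

Since the competitor need not be invertible, observation noise of unknown level can be included.

**Corollary 1 (Observation noise).** *Suppose we observe $y_t+\sigma\varepsilon_t$, where $y$ is the Euclidean-valued output of a deterministic invertible system $K$ and $\varepsilon$ is independent standard Gaussian white noise. Under Assumption 1, the two observed laws determine $(K,\sigma)$ among all such pairs.*

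*Proof.* Let $(K,\sigma)$ and $(K',\sigma')$ give the same laws, with $\sigma\le\sigma'$ by symmetry. Dividing characteristic functions shows that $K$ has the same output laws as $K'$ followed by noise of variance $\sigma'^2-\sigma^2$. By Theorem 1 these two systems are equal. As $K$ is deterministic, $\sigma'=\sigma$ and $K'=K$. ∎

For an LTI system in which $CB$ has full column rank, this recovers every Markov parameter $CA^kB$ exactly. The algorithm of Ho and Kalman (1966) then gives a minimal realization up to similarity.

We next determine what an arbitrary design can reveal. Let $\mathcal F_t=\sigma(u_{1:t})$, and take all σ-fields modulo $P_0$-null sets.

**Definition 4 (Visible filtration).** The *visible filtration* is the smallest increasing family $\mathcal I_t\subseteq\mathcal F_t$ such that, for every $t$:

1. each $L^e_t$ is $\mathcal I_t$-measurable;
2. $\mathbb E_0[f\mid\mathcal F_t]$ is $\mathcal I_t$-measurable for every bounded $\mathcal I_{t+1}$-measurable $f$.

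It exists because both properties hold for $(\mathcal F_t)$ and are preserved under intersections.

**Theorem 2 (Characterization of identifying designs).** *For any design, the following are equivalent:*

1. *it identifies every invertible system;*
2. *it identifies at least one invertible system;*
3. *$\mathcal I_t=\mathcal F_t$ for every $t$.*

*With only one environment, every invertible system shares its output law with a different invertible system.*

The proof is in Appendix B.2. If inputs are independent over time, forecasts add nothing and $\mathcal I_t$ is generated by the likelihood ratios alone. For the design of Rajendran et al. (2023), it is generated by the vectors $\Delta(u_{s,1}^2,\dots,u_{s,d}^2)^\top$ with $s\le t$, where $\Delta$ is their environment variability matrix. Their rank condition is thus what makes every squared input visible.

### 3.4 Learning method

We now give a design with bounded inputs that tolerates a delay $r$ and admits a simple estimator.

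Put $\tau=r+1$ and $D=\tau d$. Block $k$ consists of the times $(k-1)\tau+1,\dots,k\tau$. List its scalar inputs as $z_{k,1},\dots,z_{k,D}$, and set $z_{k,j}=0$ for $k\le0$. Define
$$w_{k,j}=\frac12+\frac1{2D}\sum_{l=j}^{D}z_{k-2l,l}\in[0,1],\qquad 1\le j\le D+1.$$
Under $P_0$ all scalar inputs are i.i.d. uniform on $[-1,1]$. Under $P_1$ the conditional density of $u_t$ is also uniform, except that at $t=k\tau$ it is multiplied by
$$1+a\,w_{k,1}\operatorname{sgn}(u_{k\tau,1}),\qquad 0<a<1. \tag{4}$$
Only the sign of one channel is biased. Writing $\Lambda_k=L_{k\tau}$, we have almost surely
$$w_{k,1}=\frac1a\left|\frac{\Lambda_k}{\Lambda_{k-1}}-1\right|,\qquad z_{k,j}=2D\,(w_{k+2j,j}-w_{k+2j,j+1}). \tag{5}$$

To decode $u_{1:T}$, set $J=\lceil T/\tau\rceil+2D$ and $a=1/(2J)$. Let $\mathcal G$ be a finite class of $[-1,1]^d$-valued decoders with delay $r$ that contains the true one. We use independent output trajectories of length $J\tau+r$.

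1. **Classify.** Collect $n$ trajectories, choosing the environment of each by a fair coin. For each $k\le J$, fit the environment label by least squares over the functions $\frac{\Lambda_k}{1+\Lambda_k}\circ g$, $g\in\mathcal G$. Let $\hat\Lambda_k$ be the fitted odds, with $\hat\Lambda_0=1$, and put $W_k=\min\{1,\,|\hat\Lambda_k/\hat\Lambda_{k-1}-1|/a\}$.
2. **Regress.** Collect $n$ further trajectories from environment 0. For $j\le D$ and $2j<k\le J$, fit $W_k$ by least squares over the functions $w_{k,j}\circ g$, $g\in\mathcal G$, and call the fit $\hat w_{k,j}$. For all other indices put $\hat w_{k,j}=\frac12$.
3. **Decode.** Substitute $\hat w$ into the second identity of (5) to obtain $\hat u$.

**Theorem 3 (Delays and finite samples).** *For every $a\in(0,1)$, the design (4) identifies every system that is invertible with delay $r$. For such a system and $a=1/(2J)$, with probability at least $1-\delta$ the estimator satisfies*
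$$\max_{t\le T,\ i\le d}\ \mathbb E_0(\hat u_{t,i}-u_{t,i})^2\ \le\ \frac{c\,D^2J^2}{n}\,\log\frac{2J(D+1)|\mathcal G|}{\delta},$$
*where $c$ is an absolute constant and the expectation is over a fresh trajectory.*

The proof is in Appendix B.3. Apart from $d$ and $r$, the system enters the bound only through $\log|\mathcal G|$. For networks with finite-precision weights, this is proportional to the number of weights. The candidate decoders need not be bijective or differentiable. Once the inputs are decoded, fitting the forward system is a supervised problem.

### 3.5 ICA connection: unknown input distributions

Now suppose that nature chooses the two environments. We assume that the *sources* $u^i=(u_{t,i})_{t\ge1}$ are independent real-valued processes in each, with unknown laws.

For $t\ge0$, let $p^e_{i,t}(z\mid x)$ be the density of $u_{t+1,i}$ given $u^i_{1:t}=x$. We assume that it is positive and jointly continuous. Define
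$$\psi_{i,t}(\theta,x)=\log\int p^0_{i,t}(z\mid x)^{1-\theta}\,p^1_{i,t}(z\mid x)^{\theta}\,dz,\qquad 0<\theta<1.$$
Up to normalization, these are the Rényi divergences between the two forecasts of source $i$.

Call source $i$ *responsive* if two conditions hold for every $t\ge1$. Each $\psi_{i,t}(\theta,\cdot)$ is $C^2$. For each fixed $x_{1:t-1}$, the map $x_t\mapsto\psi_{i,t}(\cdot,x)$ is constant on no interval. In words, the present value affects how distinguishable the environments are at the next step.

**Assumption 2 (Sources).** Each source is of one of the following kinds.

- *Bounded change.* It is responsive, and $z\mapsto\log\big(p^1_{i,t}(z\mid x)/p^0_{i,t}(z\mid x)\big)$ is bounded for each $t\ge1$ and each $x$.
- *Conditionally Gaussian.* It is responsive, and for $t\ge1$ we have $p^e_{i,t}(\cdot\mid x)=\mathcal N(\mu^e_{i,t}(x),(\sigma^e_{i,t})^2)$ with $C^2$ means. For each $x_{1:t-1}$, the function $x_t\mapsto\mu^1_{i,t}(x)-\mu^0_{i,t}(x)$ has a simple zero.
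- *White.* For all $t\ge0$ its densities do not depend on $x$, and their log-ratio is $C^1$ and constant on no interval.

At each $t\ge1$, the conditionally Gaussian sources have distinct ratios $\sigma^1_{i,t}/\sigma^0_{i,t}$. At most one source is white.

Let $v$ be the result of mixing the sources and then applying a candidate unmixing system.

**Theorem 4 (Nonlinear ICA with memory).** *Suppose Assumption 2 holds. Let $v_t=H_t(u_{1:t})$, where each map $u_{1:t}\mapsto v_{1:t}$ is a $C^2$ diffeomorphism of $\mathbb R^{dt}$. If the processes $v^1,\dots,v^d$ are independent in both environments, then there is one permutation $\pi$ such that, for all $i$ and $t$, $v^{\pi(i)}_{1:t}$ is an invertible function of $u^i_{1:t}$ alone.*

Independence cannot give more, since it is preserved by relabeling the sources and by filtering each one separately.

*Proof sketch.* The function $\sum_i\psi_{i,t}(\theta,u^i_{1:t})$ is unchanged by causal changes of coordinates, and it is additive over the components of any independent representation. The parameter $\theta$ therefore supplies a continuum of the equations that nonlinear ICA usually obtains from separate environments. For bounded changes, Hadamard's factorization theorem shows that these equations have infinite rank. For Gaussian sources, distinct poles in $\theta$ separate the components. A second step removes mixing through the past. The proof is in Appendix B.4.

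## 4 Examples

**A nonlinear DC motor.** Let the current $i_t$ and the speed $\omega_t$ start from rest and follow
$$i_t=\alpha_t(i_{t-1},\omega_{t-1})+\beta_t(i_{t-1})\,u_t,\qquad \omega_t=\gamma_t(i_{t-1},\omega_{t-1},\varepsilon_t),$$
with $\beta_t>0$. The unknown functions can model saturation, friction and heating, and $\varepsilon_t$ is an arbitrary random load. If an unknown injective sensor reads $(i_t,\omega_t)$, two consecutive readings determine the voltage $u_t$. Theorem 1 therefore applies, as it does to any number of mechanically coupled motors.

**Sources covered by Theorem 4.** Let $u_{t+1,i}=a^e_iu_{t,i}+\varepsilon_{t+1,i}$ with $a^0_i\ne a^1_i$. Gaussian noise with distinct variance ratios satisfies Assumption 2.

Standard logistic noise also does, even when all sources have the same law. Its log-density is Lipschitz, so the change is bounded. Moreover, $\psi_{i,t}(\theta,x)$ is real-analytic in $x_t$ and vanishes only at $x_t=0$, so the source is responsive.

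**Limits of Theorem 4.** With one environment, Gaussian sources can be whitened separately and then rotated. With two environments, two centered Gaussian sources with identical laws can still be rotated.

Two white sources cannot be allowed either. Take two centered white Gaussian sources with variances $(1,1)$ in environment 0 and $(2,3)$ in environment 1. Let $p$ be their one-step density in environment 0 and $\ell$ their one-step log-likelihood ratio, whose level sets are ellipses. Choose a smooth bump function $\chi$ supported inside the range of $\ell$. The vector field $p^{-1}(-\partial_2,\partial_1)(\chi\circ\ell)$ has compact support, and its flow preserves both $p$ and $\ell$. For small nonzero times the flow differs from the identity, but only on a bounded set, so it mixes the two sources. Applying it at each time step preserves both environments.

## 5 Related work

**Linear systems.** The question studied here is that of Rajendran et al. (2023). Our proofs do not use their theorem. Variance changes are also a classical tool for separating linear mixtures, with memory (Parra and Spence, 2000) and without (Pham and Cardoso, 2001).

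**Nonlinear ICA.** Our one-environment obstruction is the construction of Hyvärinen and Pajunen (1999), applied along time. For *instantaneous* mixing, temporal dependence can give identifiability from one environment (Hyvärinen and Morioka, 2017; Schell and Oberhauser, 2023). This fails for mixing with unrestricted memory, which can absorb the temporal dependence.

We borrow environment classification from Hyvärinen and Morioka (2016), the cross-derivative argument from Hyvärinen et al. (2019), and the deconvolution step from Khemakhem et al. (2020). The new part of Theorem 4 is that two environments generate the variability these arguments need. Its restriction to one white source parallels the restriction to one Gaussian source in linear ICA (Comon, 1994).

**Interventional and temporal models.** The closest nonlinear result is that of Morioka et al. (2021). It treats smooth time-invariant autoregressions of finite order, with exponential-family innovations and at least $2d+1$ regimes. Time invariance lets those regimes be segments of a single recording. Chen et al. (2024) allow mixing over a fixed finite window.

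Wang et al. (2026) use two diffusion regimes to identify continuous-time latent states with additive noise, observed through an instantaneous diffeomorphism. Tolle et al. (2026) treat Gaussian transitions and injective emissions with observed inputs. These two works target latent state coordinates, whereas we target hidden inputs and the input–output behavior.

**Few environments.** Montagna (2026) identifies a causal graph, though not the sources, from three environments. Lee et al. (2026) give finite-sample guarantees for linear mixing with logarithmically many environments. Botvinick-Greenhouse and Yang (2026) recover static maps from a dimension-dependent number of pushforward measures.

**Statistical experiments.** The role of likelihood ratios in sufficiency is classical (Halmos and Savage, 1949; Blackwell, 1953), and Norberg (2002) compares experiments with filtrations. Definition 4 applies the iterated conditional expectations of Hoover and Keisler (1984) to the likelihood ratio process. Its second property is the immersion property of Brémaud and Yor (1978). To our knowledge, these tools have not previously been used to show that two input laws identify a system.

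## 6 Discussion

**Limitations.** The true system must be invertible, possibly with a delay or before additive observation noise. We use repeated trials whose initial state has the same law in both environments. Theorem 3 bounds the number of samples, not the computational cost of optimizing over $\mathcal G$, and we do not claim that its exponents are optimal. Theorems 1, 2 and 4 concern exact distributions. We report no numerical experiments.

**Conclusion.** The number of environments needed to identify an invertible causal system with hidden inputs is exactly two, whatever its dimension, nonlinearity or memory. When designing such experiments, one change in the temporal dependence of the control signal can replace many changes in its variance.

## Appendix A: Causal systems and rigidity

Definition 1 implies two facts for every system.

- **(F1)** Given $u_{1:t}$, the outputs $y_{1:t}$ are independent of the whole input $u$.
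- **(F2)** The law of $(u_{1:t},y_{1:t})$ in environment $e$ has density $L^e_t(u)$ with respect to its law in environment 0.

Conversely, any joint law with $u\sim P_0$ that satisfies (F1) comes from a system. One takes $K_t$ to be the conditional law of $y_t$ given $(u_{1:t},y_{1:t-1})$.

Let $K$ be invertible with delay $r$ and decoder $G$, and let $K'$ have the same output laws. Drive $K'$ with $u$, call its output $y'$, and put $v=G(y')$. In environment $e$, both $u$ and $v$ have law $P_e$.

Call a function $f$ of finitely many inputs *rigid* if $f(v)=f(u)$ almost surely in environment 0. Rigidity is unaffected by changing $f$ on a null set. Measurable functions of rigid functions are rigid.

**Lemma 1 (Rigidity).**

1. *If $L^e_{t+r}=L^e_t$, then $L^e_t$ is rigid.*
2. *If $f$ is rigid and $P_0$-integrable, and $\bar f=\mathbb E_0[f\mid\mathcal F_{t+r}]$ is $\mathcal F_t$-measurable, then $\bar f$ is rigid.*
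3. *If $u_{1:T}$ is rigid, then $K$ and $K'$ agree up to time $T$.*

*Proof.* We use the following fact. If $X$ is integrable and $Y=\mathbb E[X\mid\mathcal H]$ has the same law as $X$, then $X=Y$ almost surely. Indeed, with $\rho(x)=\sqrt{1+x^2}$, the variable $\rho(X)-\rho(Y)-\rho'(Y)(X-Y)$ is nonnegative, has mean zero, and vanishes only when $X=Y$.

(1) The signal $v_{1:t}$ is a function of $y'_{1:t+r}$. For bounded $\phi$, the laws of $v$ and (F2) give
$$\mathbb E_0[L^e_t(v)\phi(v_{1:t})]=\mathbb E_e[\phi(v_{1:t})]=\mathbb E_0[L^e_{t+r}(u)\phi(v_{1:t})].$$
Hence $L^e_t(v)=\mathbb E_0[L^e_t(u)\mid v_{1:t}]$, and the fact applies.

(2) Using in turn $v\sim P_0$, the rigidity of $f$, and (F1) at time $t+r$, we get
$$\bar f(v)=\mathbb E_0[f(v)\mid v_{1:t}]=\mathbb E_0[f(u)\mid v_{1:t}]=\mathbb E_0[\bar f(u)\mid v_{1:t}].$$
The fact applies again.

(3) Let $y$ be the output of $K$. The pair $(u_{1:T},y'_{1:T})=(G_{1:T}(y'),y'_{1:T})$ has the same law as $(G_{1:T}(y),y_{1:T})=(u_{1:T},y_{1:T})$. Since $u_{1:T}$ has a positive density, the conditional laws agree almost everywhere. ∎

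For $r=0$, every likelihood ratio is rigid, and so is every forecast of an integrable rigid function. In that case, if the output laws agree only up to time $N$, the same proof applies to functions of $u_{1:N}$.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

**Sufficiency.** Fix a competitor $K'$ and put $q_t=|m_t|^2$. By Lemma 1, $\ell_{t+1}$ is rigid. By (1), so are $q_t=-2\,\mathbb E_0[\ell_{t+1}\mid\mathcal F_t]$ and $s_{t+1}=\ell_{t+1}+q_t/2$. Consider the subspace
$$V=\{c\in\mathbb R^d:\ c^\top u_t\text{ is rigid for every }t\ge1\}.$$
Under $P_0$, the vector $u_{t+1}$ is standard Gaussian and independent of $\mathcal F_t$. Its moments up to order four give
$$\mathbb E_0[s_{t+1}q_{t+1}\mid\mathcal F_t]=2\,b^\top Fm_t, \tag{6}$$
$$\mathbb E_0[s_{t+1}\,(c^\top u_{t+1})\mid\mathcal F_t]=c^\top m_t, \tag{7}$$
$$\mathbb E_0[s_{t+1}\,(c^\top u_{t+1})\,q_{t+1}\mid\mathcal F_t]=\big(\operatorname{tr}(F^\top F)+|b|^2\big)c^\top m_t+2\,c^\top F^\top Fm_t. \tag{8}$$
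We apply Lemma 1(2) to each identity, recalling that $m_t=Fu_t+b$.

- By (7), $F^\top V\subseteq V$. As $F$ is invertible, $(F^\top)^{-1}V=V$.
- By (6), $(F^\top)^2b\in V$. Hence $b\in V$.
- By (7) and (8), $(F^\top)^2Fc\in V$ for every $c\in V$. Hence $FV\subseteq V$.

Assumption 1 gives $V=\mathbb R^d$, and Lemma 1(3) gives $K'=K$.

**Finite horizon.** Condition backwards in time, using (1), then (6), and then (7) a total of $k-1$ times. This gives
$$\mathbb E_0[s_{t+1}\cdots s_{t+k}\,\ell_{t+k+1}\mid\mathcal F_t]=-b^\top F^km_t.$$
For the true system, (F1) and invertibility let us replace $\mathcal F_t$ by $y_{1:t}$, which proves (2). For $t\le T$ and $1\le k\le d$, the rigidity of $b^\top F^km_t$ uses only the output laws up to time $T+d+1$. If $(F^\top,b)$ is controllable, the rows $b^\top F^{k+1}$ with $1\le k\le d$ form a basis. Hence $u_{1:T}$ is rigid.

**Necessity.** Let $V$ be a proper subspace that contains $b$ and is invariant under $F$ and $F^\top$. Let $R$ equal the identity on $V$ and minus the identity on $V^\perp$. Then $R$ is orthogonal, $RF=FR$ and $Rb=b$. So $(Ru_t)_t$ has the same law as $u$ in both environments. Precomposing an invertible system with $R$ preserves its output laws and changes its decoder from $G$ to $RG$. The resulting system is therefore different. ∎

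### B.2 Proof of Theorem 2

**(3) ⇒ (1).** Fix an invertible system and a competitor. The events in $\mathcal F_t$ with rigid indicators form a σ-field $\mathcal R_t$, and a function of $u_{1:t}$ is rigid exactly when it is $\mathcal R_t$-measurable. By Lemma 1, the family $(\mathcal R_t)$ has both properties in Definition 4. Hence $\mathcal F_t=\mathcal I_t\subseteq\mathcal R_t$, and Lemma 1(3) applies.

**(1) ⇒ (2)** is immediate.

**(2) ⇒ (3).** Let $\mathcal I=\bigvee_t\mathcal I_t$, and let $\phi$ be bounded and $\mathcal F_t$-measurable. If $s\ge t$ and $f$ is bounded and $\mathcal I_s$-measurable, iterating Definition 4(2) shows that $\mathbb E_0[f\mid\mathcal F_t]$ is $\mathcal I_t$-measurable. Therefore
$$\mathbb E_0[f\phi]=\mathbb E_0\big[\mathbb E_0[f\mid\mathcal F_t]\;\mathbb E_0[\phi\mid\mathcal I_t]\big]=\mathbb E_0\big[f\,\mathbb E_0[\phi\mid\mathcal I_t]\big].$$
It follows that $\mathbb E_0[\phi\mid\mathcal I]=\mathbb E_0[\phi\mid\mathcal I_t]$.

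Given $u\sim P_0$, draw $v$ from the regular conditional law $P_0(\cdot\mid\mathcal I)(u)$. Then $\mathbb E_0[\phi(v)\mid u]=\mathbb E_0[\phi\mid\mathcal I_t](u)$ depends only on $u_{1:t}$. So (F1) holds, and $u\mapsto v$ is a system $M$. It preserves every environment, because (F2) and Definition 4(1) give
$$\mathbb E_e[\phi(v)]=\mathbb E_0\big[L^e_t\,\mathbb E_0[\phi\mid\mathcal I_t]\big]=\mathbb E_0[L^e_t\phi]=\mathbb E_e[\phi(u)].$$

For any invertible $K$, the cascade $K'$ of $M$ followed by $K$ thus has the same output laws as $K$. Its output satisfies $G(y')=v$, and
$$\mathbb E_0\big(\phi(u)-\phi(v)\big)^2=2\,\mathbb E_0\operatorname{Var}_0(\phi\mid\mathcal I_t).$$
If $\mathcal I_t\ne\mathcal F_t$, this is positive for some $\phi$. Then $G(y')\ne u$ with positive probability, so $K'\ne K$.

**One environment.** Order the scalar inputs by time and then by channel. Let $\Phi$ apply to each its conditional distribution function given the earlier ones. Since densities are positive, $\Phi$ is a bijection modulo null sets. Both $\Phi$ and $\Phi^{-1}$ are causal, and $\Phi(u)$ has i.i.d. uniform entries. Let $S$ replace every entry $x$ by $1-x$. Then $\Phi^{-1}S\Phi$ preserves $P_0$ and almost surely changes $u_1$. Precomposing $K$ with it gives a different invertible system with the same output law. ∎

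### B.3 Proof of Theorem 3

**Identifiability.** The likelihood ratio changes only at multiples of $\tau$, so $L_{k\tau+r}=L_{k\tau}$. By Lemma 1(1) every $\Lambda_k$ is rigid, and by (5) so is every $w_{k,1}$.

Let $j\le D$ and $k>2j$, and put $t=(k-2j)\tau$. The summands of $w_{k,1}$ with $l\ge j$ occur by time $t$. Those with $l<j$ occur after time $t+\tau$. Under $P_0$ the latter are centered and independent of $\mathcal F_{t+r}$. Hence
$$\mathbb E_0[w_{k,1}\mid\mathcal F_{t+r}]=w_{k,j}, \tag{9}$$
and this function is $\mathcal F_t$-measurable. By Lemma 1(2), $w_{k,j}$ is rigid. For the remaining indices $w_{k,j}=\frac12$. By (5) every input is rigid, and Lemma 1(3) finishes the argument.

For the sample bound we use a standard least-squares inequality.

**Lemma 2.** *Consider $n$ i.i.d. copies of $(X,Y)$ with $Y\in[0,1]$, and let $f^*=\mathbb E[Y\mid X]$. Let $\hat f$ be a least-squares fit over a finite class $\mathcal H$ of $[0,1]$-valued functions. With probability at least $1-2|\mathcal H|e^{-\lambda}$,*
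$$\|\hat f-f^*\|_2^2\le3\min_{f\in\mathcal H}\|f-f^*\|_2^2+24\lambda/n.$$

*Proof.* Put $R_f=\|f-f^*\|_2^2$. The variable $(f-Y)^2-(f^*-Y)^2$ lies in $[-1,1]$, has mean $R_f$, and has variance at most $4R_f$. Apply Bernstein's inequality and a union bound. With the stated probability, for every $f$ its empirical mean differs from $R_f$ by at most
$$\sqrt{8R_f\lambda/n}+4\lambda/(3n)\le R_f/2+6\lambda/n.$$
Since $\hat f$ minimizes the empirical mean, $R_{\hat f}/2-6\lambda/n\le3R_f/2+6\lambda/n$ for every $f$. ∎

**Sample bound.** Put $\lambda=\log(2J(D+1)|\mathcal G|/\delta)$. There are at most $J(D+1)$ fits, so Lemma 2 holds for all of them with probability at least $1-\delta$. In the regression stage we condition on the classification sample. All norms below are $L^2$ norms in environment 0.

By (F2) and invertibility,
$$\Pr(e=1\mid y_{1:k\tau+r})=\eta_k:=\frac{\Lambda_k}{1+\Lambda_k}\circ G.$$
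This function belongs to the fitted class. Environment 0 has probability $\frac12$, so the fit satisfies $\|\hat\eta_k-\eta_k\|^2\le48\lambda/n$.

Because $a=1/(2J)$, all true and candidate values of $\Lambda_k$ lie in $[\frac12,2]$. The map $\eta\mapsto\eta/(1-\eta)$ is 9-Lipschitz on $[\frac13,\frac23]$. The partial derivatives of $(x,x')\mapsto x/x'$ on $[\frac12,2]^2$ are bounded by 2 and 8. Hence (5) gives
$$\|W_k-w_{k,1}\|\le\epsilon:=180\,J\sqrt{48\lambda/n}.$$

Now let $t=(k-2j)\tau$ and $f^*=\mathbb E_0[W_k\mid y_{1:t+r}]$. By (9), (F1) and invertibility,
$$\mathbb E_0[w_{k,1}\mid y_{1:t+r}]=w_{k,j}\circ G.$$
This function belongs to the fitted class. It lies within $\epsilon$ of $f^*$, because conditional expectation is a contraction. Lemma 2 gives $\|\hat w_{k,j}-f^*\|^2\le3\epsilon^2+24\lambda/n\le4\epsilon^2$. Thus $\|\hat w_{k,j}-w_{k,j}\|\le3\epsilon$. By (5), each decoded scalar has $L^2$ error at most $12D\epsilon$. ∎

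### B.4 Proof of Theorem 4

Let $\mathbb F$ be the vector space of real functions of $\theta\in(0,1)$. Derivatives of $\mathbb F$-valued maps are taken separately for each $\theta$.

Call a finite linear combination of point evaluations a *test*. Point evaluations separate the elements of $\mathbb F$, so every linear functional on a finite-dimensional subspace is the restriction of a test. In particular, $f$ lies in a finite-dimensional subspace $W$ if and only if every test that vanishes on $W$ vanishes on $f$.

**Lemma 3 (Bounded changes have infinite rank).** *Fix a source $i$ with bounded change, a time $t\ge1$ and a past $x_{1:t-1}$. Write $\psi(x)=\psi_{i,t}(\cdot,(x_{1:t-1},x))\in\mathbb F$ for $x\in\mathbb R$. For every open interval $I$ and every finite-dimensional $W\subset\mathbb F$, there is $x\in I$ such that $\psi'(x)$ and $\psi''(x)$ are linearly independent modulo $W$.*

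*Proof.* We first show that $\psi(I)$ spans an infinite-dimensional space for every open interval $I$. The log-ratio of the densities is bounded, so $Z_x(\theta)=\exp(\psi(x)(\theta))$ extends to an entire function of order at most one. It is positive on the real axis, and $Z_x(0)=Z_x(1)=1$.

Suppose the span had a finite basis $\psi(a_1),\dots,\psi(a_m)$ with $a_k\in I$. Then $\psi(x)=\sum_kc_k(x)\psi(a_k)$ on $I$. Each $c_k$ is continuous, since it is a test applied to $\psi(x)$. Differentiating in $\theta$ and continuing analytically gives
$$Z_x'/Z_x=\sum_kc_k(x)\,Z'_{a_k}/Z_{a_k}$$
as meromorphic functions on $\mathbb C$.

Take residues at any $\zeta\in\mathbb C$. The order of vanishing of $Z_x$ at $\zeta$ is then a continuous, integer-valued function of $x$, so it is constant on $I$. Thus all $Z_x$ have the same zeros with the same multiplicities. By Hadamard's factorization theorem, two entire functions of order at most one with the same zeros differ by a factor $e^{\alpha+\beta\theta}$. Positivity on the real axis and the values at 0 and 1 force this factor to equal one. So $\psi$ is constant on $I$, which contradicts responsiveness.

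Now suppose that $\psi'$ and $\psi''$ are dependent modulo $W$ throughout $I$. For any two tests $\alpha,\beta$ that vanish on $W$, the Wronskian of $\alpha\psi'$ and $\beta\psi'$ then vanishes on $I$. There are two cases.

- If every such $\alpha\psi'$ vanishes identically, then $\psi'(I)\subset W$.
- Otherwise some $\alpha\psi'$ is nonzero on a subinterval containing a point $x_0$. Every ratio $\beta\psi'/\alpha\psi'$ is constant there, so $\psi'$ takes values in $W+\mathbb R\psi'(x_0)$ on that subinterval.

In both cases $\psi'$ stays in a finite-dimensional space on an interval. Applying tests and integrating shows that $\psi$ does too, which is a contradiction. ∎

**Lemma 4 (Additive squares).** *Let $\phi\in C^2(\mathbb R^d)$ satisfy $\partial_k\partial_l(\phi^2)=0$ for all $k\ne l$. If $\phi(z)=0$ and $\partial_j\phi(z)\ne0$ at some point $z$, then $\phi^2$ depends only on coordinate $j$.*

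*Proof.* We have $\phi(v)^2=\sum_k\kappa_k(v_k)$, where $\kappa_k(s)\ge0$ is the value of $\phi^2$ at $z$ with coordinate $k$ replaced by $s$. Fix $k\ne j$ and a zero $s$ of $\kappa_k$, and let $z'$ be the corresponding point. Then $\phi(z')=0$ and
$$2(\partial_j\phi(z'))^2=\kappa_j''(z_j)=2(\partial_j\phi(z))^2>0.$$
By the implicit function theorem, every $s'$ near $s$ is the $k$th coordinate of a zero of $\phi$. All summands are nonnegative, so $\kappa_k(s')=0$. The zero set of $\kappa_k$ is therefore open and closed, and it contains $z_k$. Hence $\kappa_k\equiv0$. ∎

**Step 1: an additive identity.** In each environment, the density $q$ of $v_{1:t}$ is positive and continuous. Independence gives $q(v)q(\bar v)^{d-1}=\prod_jq(v^j,\bar v^{-j})$ for almost all $(v,\bar v)$, and hence everywhere. So $q$ factors everywhere over the $d$ processes.

Dividing the densities at two consecutive horizons, the conditional density of $v_{t+1}$ has the form $\prod_jq^e_{j,t}(v_{t+1,j}\mid v^j_{1:t})$. We normalize each factor to be a probability density, and define $\tilde\psi_{j,t}$ from these factors in the same way as $\psi_{i,t}$.

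For a fixed past, $u_{t+1}\mapsto v_{t+1}$ is a diffeomorphism that carries the conditional law of $u_{t+1}$ to that of $v_{t+1}$ in each environment. The integral $\int(p^0)^{1-\theta}(p^1)^\theta$ is invariant under a common change of variables. Therefore, at every point,
$$\sum_i\psi_{i,t}(\cdot,u^i_{1:t})=\sum_j\tilde\psi_{j,t}(\cdot,v^j_{1:t}). \tag{10}$$

**Step 2: no instantaneous mixing.** Fix $t\ge1$ and the past up to time $t-1$. Then $u_t=h(v_t)$ for a $C^2$ diffeomorphism $h$ of $\mathbb R^d$. We drop $t$ and the past from the notation.

For a conditionally Gaussian source put $\nu_i=\mu_i^1-\mu_i^0$. A Gaussian integral gives
$$\psi_i(\theta,x)=c_i(\theta)-\omega_i(\theta)\,\nu_i(x)^2,\qquad \omega_i(\theta)=\frac{\theta(1-\theta)}{2\big(\theta(\sigma_i^0)^2+(1-\theta)(\sigma_i^1)^2\big)}.$$
The variance ratios are distinct. So the functions $\omega_i/(\theta(1-\theta))$ have distinct poles, apart from at most one that is constant. Hence the $\omega_i$ are linearly independent.

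Differentiate (10) with respect to $v_{t,j}$ and $v_{t,k}$, where $j\ne k$. The right side and any white source contribute zero, so
$$\sum_{i\text{ bounded}}\Big[\psi_i''(h_i)\,\partial_jh_i\,\partial_kh_i+\psi_i'(h_i)\,\partial_j\partial_kh_i\Big]-\sum_{i\text{ Gaussian}}\omega_i\,\partial_j\partial_k(\nu_i\circ h_i)^2=0. \tag{11}$$

Apply Lemma 3 to the sources with bounded change one at a time. Start with $W$ equal to the span of the $\omega_i$, and add the two new vectors to $W$ at each step. This shows that every open box contains a point $u_t$ at which all the vectors $\psi_i''$, $\psi_i'$ and $\omega_i$ in (11) are linearly independent. Their coefficients therefore vanish on a dense set, and by continuity everywhere.

For a source with bounded change, this gives $\partial_jh_i\,\partial_kh_i=0$ for all $j\ne k$.

For a Gaussian source, Lemma 4 applies to $\nu_i\circ h_i$, because $\nu_i$ has a simple zero and $h$ is a diffeomorphism. So $(\nu_i^2)'(h_i)\,\partial_kh_i=0$ for all $k$ but one. By responsiveness the first factor is nonzero on a dense set, and hence $\partial_kh_i=0$ for these $k$.

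Thus, for each responsive source $i$, row $i$ of the Jacobian of $h$ has exactly one nonzero entry. Call its column $\pi_t(i)$. The index is locally constant in $v_{1:t}$, so it is constant on $\mathbb R^{dt}$. The map $\pi_t$ is injective because the Jacobian is invertible. Since $h$ is onto, for each fixed past the map $v_{t,\pi_t(i)}\mapsto u_{t,i}$ is a diffeomorphism of $\mathbb R$.

**Step 3: no mixing through the past.** Let $i$ be responsive and put $j=\pi_{t+1}(i)$. The scalar diffeomorphism from Step 2 at time $t+1$ carries $q^e_{j,t}$ to $p^e_{i,t}$ for both $e$. Hence
$$\psi_{i,t}(\cdot,u^i_{1:t})=\tilde\psi_{j,t}(\cdot,v^j_{1:t}). \tag{12}$$
By responsiveness, $\partial_{x_t}\psi_{i,t}$ is a nonzero element of $\mathbb F$ on a dense set. So the left side of (12) varies with $v_{t,\pi_t(i)}$, which forces $j=\pi_t(i)$. Therefore $\pi_t=\pi$ does not depend on $t$.

Assume inductively that $u^i_{1:t-1}$ depends only on $v^{\pi(i)}$. Differentiating (12) with respect to $v_{s,k}$, where $s\le t$ and $k\ne\pi(i)$, gives
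$$\partial_{x_t}\psi_{i,t}(\cdot,u^i_{1:t})\;\frac{\partial u_{t,i}}{\partial v_{s,k}}=0.$$
By density and continuity, $\partial u_{t,i}/\partial v_{s,k}=0$ everywhere. So $u^i_{1:t}$ depends only on $v^{\pi(i)}_{1:t}$. This map is triangular with scalar diffeomorphisms on its diagonal, and is therefore a diffeomorphism.

**Step 4: the white source.** If source $i$ is white, let $\pi(i)$ be the one unused index. The likelihood ratio $L_t$ factors over the components of $u$ and also over those of $v$. By Step 3, the factors of all other sources match. Hence the two remaining factors match, and by continuity they do so everywhere.

Dividing at consecutive times shows that $\lambda_t(u_{t,i})$ depends only on $v^{\pi(i)}_{1:t}$, where $\lambda_t=\log(p^1_{i,t-1}/p^0_{i,t-1})$. Since $\lambda_t'\ne0$ on a dense set, $\partial u_{t,i}/\partial v_{s,k}=0$ for every $k\ne\pi(i)$.

The diffeomorphism $v_{1:t}\mapsto u_{1:t}$ is therefore a product of $d$ maps $v^{\pi(i)}_{1:t}\mapsto u^i_{1:t}$, and each of them is invertible. ∎
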